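# Complex-valued ICA based on a minimal family of generalized covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods of independent component analysis (ICA) whiten the data and then jointly diagonalize a fixed family of matrix functionals. We determine how large this family has to be. The least number of weakly continuous hermitian matrix functionals that separates every identifiable whitened mixture of $d$ complex sources equals the least dimension of a Euclidean space in which the projective space $\mathbb{CP}^{d-1}$ embeds smoothly. This holds for every $d\ge2$, except possibly $d=4,6,8$. The number is $4d-O(\log d)$, and exactly $4d-5$ if $d-1$ is a power of two. It cannot be reduced even if all sources have one known circular distribution. We also give an explicit family of $4d-2$ matrices, built from bounded kernels, which separates every identifiable whitened mixture without moment assumptions. With a root-$n$ consistent whitening matrix it gives a root-$n$ consistent estimator of the separating matrix.

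## 1. Introduction

In complex-valued independent component analysis (ICA) one observes $z=As$, where $A$ is an unknown non-singular $d\times d$ matrix and the sources $s_1,\dots,s_d$ are independent with unknown distributions. The task is to recover $A^{-1}$ up to the order, scale and phase of its rows.

A large class of methods works in two steps. Whitening reduces $A$ to a unitary matrix $U$, and $U$ is then found as the joint diagonalizer of $m$ further matrices. FOBI (Cardoso, 1989) has $m=1$. Ollila, Oja and Koivunen (2008) showed that its two moment matrices may be replaced by any scatter matrix and spatial scatter matrix that are diagonal at independent components; see Oja et al. (2006) for real data. Their method, DOGMA, can be made robust, but it cannot separate identically distributed sources. They proposed joint diagonalization of several matrices as the remedy, and left it for future work.

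The existing choices of several matrices each give something up. JADE (Cardoso and Souloumiac, 1993) starts from $d^2$ cumulant matrices. It needs fourth moments and allows only one source of zero kurtosis. Yeredor (2000), Todros and Hero (2013) and Goyal et al. (2014) use reweighted covariance matrices at a few test points. For a given model almost every choice of test points succeeds, but the exceptional choices depend on the model. Two questions remain. Is there one finite family of robust matrices that separates *all* identifiable mixtures? If so, how many matrices must it contain?

In this paper we answer both. Let $m_d$ be the least size of such a family of weakly continuous hermitian functionals, not counting the whitening matrix. Let $e_d$ be the least $m$ for which $\mathbb{CP}^{d-1}$ embeds smoothly in $\mathbb R^m$. Our main result is

$$m_d=e_d\qquad (d\ge 2,\ d\ne4,6,8).$$

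The lower bound assumes neither equivariance nor any particular form of the matrices, and it already holds for identically distributed sources with one known circular law. So the drawback of DOGMA cannot be removed by a better choice of one continuous matrix, or of any bounded number of them. On the constructive side, we give an explicit robust family of $4d-2$ matrices, which is within $O(\log d)$ of the optimum.

The closest earlier result of this kind is in quantum tomography. Heinosaari et al. (2013) bounded the number of linear measurements that determine a pure state by using embeddings of $\mathbb{CP}^{d-1}$. There the measurement is itself an injective map on projective space. In ICA no such map is given: the eigenvalues attached to one source may depend non-linearly on all columns of $U$, and they need only distinguish orthogonal columns. We remove the dependence on the other columns with the transfer of Becker and Gottlieb (1975). We then apply the embedding theorem of Haefliger (1962), as González and Landweber (2009) did for motion planning in real projective space. Our construction builds on the Gaussian reweighting of Todros and Hero (2013) and Anderson et al. (2015).

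Sections 2 and 3 fix the notation and the model. Section 4 defines generalized covariance matrices and introduces a robust substitute for the fourth-order cumulants. Section 5 contains the explicit method, the lower bounds and the main theorem. Section 6 gives a communications example and Section 7 lists open problems. All proofs are in the Appendix.

## 2. Complex random variables and projective space: Preliminaries

A complex random variable $s$ is *circular* if $e^{\mathrm j\theta}s$ has the law of $s$ for every real $\theta$. It is *Gaussian* if $(\operatorname{Re}s,\operatorname{Im}s)$ is bivariate normal, possibly singular. If this real vector has covariance eigenvalues $\sigma_1,\sigma_2$, not both zero, the *circularity coefficient* of $s$ is $|\sigma_1-\sigma_2|/(\sigma_1+\sigma_2)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathrm U(d)$ for the unitary group. A *phase-permutation matrix* is a unitary matrix with one non-zero entry in each column. A functional of the law of $v$ is written $M(v)$.

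We identify $\mathbb{CP}^{d-1}$ with the set of rank-one orthogonal projections on $\mathbb C^d$, a manifold of real dimension $2d-2$. Let $\alpha(n)$ be the number of ones in the binary expansion of $n$. Its embedding dimension satisfies

$$4d-3-2\alpha(d-1)\ \le\ e_d\ \le\ 4d-5\qquad(d\ge2).\tag{1}$$

The lower bound is due to Atiyah and Hirzebruch (1959) and the upper bound to James (1959).

## 3. Complex-valued ICA model

Throughout, $d\ge2$ and the sources are independent and non-constant. We use two assumptions.

**A1:** No two sources are Gaussian with the same circularity coefficient.

**A2:** A scatter matrix $C_0$ is given which exists at $s$ and is diagonal there.

Assumption A1 is necessary and sufficient for the separating matrix to be identifiable (Eriksson and Koivunen, 2006). In A2, a scatter matrix is a positive definite functional with $C_0(Az)=AC_0(z)A^H$. The symmetrized $M$-functionals of Ollila et al. (2008) are natural choices, and the robust ones require no moments.

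Under A2 the matrix $U=C_0(z)^{-1/2}AC_0(s)^{1/2}$ is unitary. The whitened vector $v=C_0(z)^{-1/2}z$ equals $UC_0(s)^{-1/2}s$, and rescaling the sources does not affect A1. We therefore study the *unitary model*

$$v=Us,\qquad U=(u_1\cdots u_d)\in\mathrm U(d),\tag{2}$$

and write $P_i=u_iu_i^H$.

## 4. Generalized covariance matrices

### 4.1. Separating families

**Definition 1.** A *generalized covariance matrix* is a hermitian $d\times d$ matrix functional $M$, defined and weakly continuous on all laws on $\mathbb C^d$, such that $U^HM(Us)U$ is diagonal in every model (2).

Weak continuity is the usual requirement of qualitative robustness. Unlike a spatial scatter matrix, $M$ need not be unitary equivariant.

**Definition 2.** For hermitian functionals $M_1,\dots,M_m$ and a model (2), the *signature* of the $i$th source and the *gap* are

$$\delta_i=\big(u_i^HM_l(v)u_i\big)_{l=1}^m\in\mathbb R^m,\qquad \Delta=\min_{i\ne k}\|\delta_i-\delta_k\|.$$

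A family of generalized covariance matrices *separates* the model if $\Delta>0$. It is *universal* if it separates every model (2) that satisfies A1. The least size of a universal family is denoted by $m_d$.

The next lemma justifies the terminology. It is a form of the known uniqueness and sensitivity theory of joint diagonalization (Belouchrani et al., 1997; Afsari, 2008). The operator $\operatorname{off}$ sets the diagonal of a matrix to zero.

**Lemma 1.** *Let $M_1,\dots,M_m$ be generalized covariance matrices and let $v$ follow (2).*

*(i) If $\Delta=0$, the matrices $M_l(v)$ have a unitary joint diagonalizer that is not of the form $UG$ with $G$ a phase-permutation matrix.*

*(ii) Let $\hat M_l$ be hermitian with $\eta=(\sum_l\|\hat M_l-M_l(v)\|^2)^{1/2}<\Delta/4$, and let $\hat V$ minimize*

$$\sum_l\|\operatorname{off}(V^H\hat M_lV)\|^2,\qquad V\in\mathrm U(d).\tag{3}$$

*Then $\|\hat V-UG\|\le4\eta/\Delta$ for some phase-permutation matrix $G$.*

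The proof also shows that the order $\eta/\Delta$ is attained. Thus $1/\Delta$ is, up to constants, the condition number of the problem.

### 4.2. A robust substitute for the cumulant matrices

Let $v_1,\dots,v_4$ be independent copies of an arbitrary random vector $v$, and let $\bar v$ be their average. Put

$$K=\exp\Big(-\sum_{a=1}^4\|v_a-\bar v\|^2\Big),\qquad E_K[\,\cdot\,]=\frac{E[K\,\cdot\,]}{E[K]},$$

and let $x=(v_1-v_2)/\sqrt2$ and $y=(v_3-v_4)/\sqrt2$. For a hermitian matrix $N$ define

$$C_K(v)=E_K[xx^H],\qquad R_K(v)=E_K[xx^T],$$

$$Q_v(N)=E_K\big[(x^HNx)\,yy^H\big]-E_K[x^HNx]\,E_K[yy^H].\tag{4}$$

Since $\|x\|^2+\|y\|^2\le-\log K$, every expectation here has a bounded continuous kernel, and $E[K]>0$. Hence the three functionals exist at every law and are weakly continuous. They are also invariant under shifts, so the data need not be centered.

**Theorem 1.** *In model (2),*

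$$Q_v(N)=\sum_i\gamma_i\operatorname{tr}(NP_i)P_i,\qquad C_K(v)=\sum_ic_iP_i,\qquad R_K(v)R_K(v)^H=\sum_i|\rho_i|^2P_i,$$

*where $\gamma_i,c_i,\rho_i$ depend only on the law of $s_i$. Moreover $\gamma_i\ge0$, with equality if and only if $s_i$ is Gaussian. For a Gaussian source, $(c_i,|\rho_i|^2)$ determines the circularity coefficient.*

The first formula has the form of the JADE cumulant matrices. The kurtosis has been replaced by a quantity that always exists and detects every departure from normality. For real variables, Todros and Hero (2013, Theorem 3) characterized normality by the constancy of a Gaussian-weighted local variance. The proof shows that $\gamma_i$ is the variance of the corresponding complex local variance.

## 5. ICA based on a family of generalized covariance matrices

### 5.1. An explicit universal family

For a hermitian matrix $X$ put

$$\mu_k(X)=\sum_{a\le b,\ a+b=k}X_{ab},\qquad k=2,\dots,2d.$$

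The sums $\mu_2$ and $\mu_{2d}$ are real. The real and imaginary parts therefore give $4d-4$ real linear forms, which we write as $\operatorname{tr}(N_lX)$ with $N_l$ hermitian. Antidiagonal sums of this kind were used by James (1959) and Heinosaari et al. (2013), and the next lemma is a variant of their arguments.

**Lemma 2.** *If $X$ is hermitian of rank at most two and $\operatorname{tr}(N_lX)=0$ for all $l$, then $X=0$.*

**Theorem 2.** *The $4d-2$ generalized covariance matrices*

$$Q_v(N_1),\dots,Q_v(N_{4d-4}),\qquad C_K(v),\qquad R_K(v)R_K(v)^H\tag{5}$$

*form a universal family. The first $4d-4$ of them separate every model (2) with at most one Gaussian source.*

*Algorithm:* Given observations $z_1,\dots,z_n$, proceed as follows.

(a) Compute an estimate $\hat C_0$ and whiten the data with $\hat B=\hat C_0^{-1/2}$.

(b) Estimate the matrices (5), replacing expectations by averages over all $n^4$ quadruples of whitened observations, or over $\lfloor n/4\rfloor$ fixed disjoint quadruples.

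(c) Find a minimizer $\hat V$ of (3) and set $\hat W=\hat V^H\hat B$.

**Theorem 3.** *Fix a model $z=As$ satisfying A1 and A2. Suppose that at most $\varepsilon_nn$ points of a random sample of size $n$ are replaced arbitrarily, and that $\|\hat C_0-C_0(z)\|=O_P(r_n)$, where $\varepsilon_n,r_n\to0$. Then there are random phase-permutation matrices $G_n$ with*

$$\|\hat WAC_0(s)^{1/2}-G_n\|=O_P(n^{-1/2}+\varepsilon_n+r_n).$$

**Remark 1.** Lemma 2 also applies to the ordinary cumulant matrices. If fourth moments exist and at most one source has zero fourth cumulant, JADE can use the $4d-4$ cumulant matrices belonging to $N_1,\dots,N_{4d-4}$ in place of all $d^2$. This reduction, like (5), singles out a basis and so gives up equivariance of the estimator.

### 5.2. Short families

Our lower bounds need much less than Definition 1. For a fixed source vector $s$ they use only the following condition.

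**A3:** The hermitian matrices $M_l(Us)$ are defined for all $U\in\mathrm U(d)$ and are continuous in $U$.

**Theorem 4.** *Consider either of the following cases.*

*(a) The sources are identically distributed with an arbitrary law, and $h=2^{\lfloor\log_2d\rfloor}-1$.*

*(b) All sources are circular, $s_1$ and $s_2$ have the same law, and $h=2^{\lfloor\log_2(d-1)\rfloor+2}-2$.*

*If $1\le m\le h$ and $M_1,\dots,M_m$ satisfy A3, then $\Delta=0$ for some $U$. If the maps in A3 are Lipschitz and $U$ is Haar distributed, then there is a constant $c>0$, depending on the family and on $s$, such that*

$$\Pr(\Delta\le\epsilon)\ge c\,\epsilon^m\qquad(0<\epsilon\le1).$$

*In particular, $E[\Delta^{-m}]=\infty$.*

Thus identically distributed sources always require more than $d/2$ matrices. Among circular sources, a single identically distributed pair forces at least $2d-1$. The tail bound shows that the damage is not confined to a null set of mixing matrices. For example, in case (b) any one or two Lipschitz matrices have a condition number with infinite mean square. If test points are drawn at random, this applies to every realization.

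**Remark 2.** Assumption A3 holds for moment and cumulant matrices whenever the moments exist. If $s$ has a density, it holds for *every* functional that can be estimated consistently, uniformly in $U$. Indeed, choose $n$ so that the estimation error exceeds $\epsilon$ with probability below $1/3$ for every $U$. For $U'$ near $U$, the laws of the two samples are within $1/3$ in total variation. Some value of the estimator is then within $\epsilon$ of both targets, so $\|M(Us)-M(U's)\|\le2\epsilon$.

### 5.3. The minimal number of matrices

**Theorem 5.** *(i) For every $d\ge2$ there is a universal family of $e_d$ generalized covariance matrices.*

*(ii) Let $d\ne4,6,8$, and let the sources be identically distributed and circular. If $m<e_d$ and $M_1,\dots,M_m$ satisfy A3, then $\Delta=0$ for some $U$.*

*Consequently $2d-1\le m_d\le e_d$ for all $d\ge2$, and*

$$m_d=e_d\qquad\text{for } d\ne4,6,8.$$

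Combining this with (1) gives explicit values.

**Corollary 1.** *If $d\ne4,6,8$, then $4d-3-2\alpha(d-1)\le m_d\le4d-5$, and the family (5) exceeds the minimal size by at most $2\alpha(d-1)+1$. If $d-1$ is a power of two, then $m_d=4d-5$.*

**Remark 3.** The sources in (ii) have $C_0(s)\propto I$ whenever $C_0(s)$ exists, so they can be scaled to be white. The bound therefore does not depend on the choice of whitening matrix. It also applies to methods that do not whiten, since these must handle unitary $A$. It does not cover methods that select their matrices after a discontinuous step, such as a preliminary eigendecomposition.

**Remark 4.** The family in (i) is a non-linear compression of (5) and serves to establish the exact count. For computation one would use (5).

## 6. Communications example

Let the sources be constant-modulus signals with equal power and uniform phases. They are circular, non-Gaussian and identically distributed, so they share one value $\gamma>0$.

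With two sensors the obstruction can be seen directly. The matrix $P_1-P_2$ ranges over a two-dimensional sphere, and exchanging the sources is the antipodal map. The exchange leaves the law of $v$ unchanged and reverses the sign of $\delta_1-\delta_2$. By the Borsuk–Ulam theorem, any two continuous matrices fail for some channel.

Failures can occur at ordinary channels. Consider a uniform linear array with the orthogonal steering vectors

$$u_i=d^{-1/2}(1,e^{-\mathrm j\omega_i},\dots,e^{-\mathrm j(d-1)\omega_i})^T,\qquad \omega_i=2\pi i/d.$$

For every diagonal $N$, Theorem 1 gives $Q_v(N)=(\gamma/d)\operatorname{tr}(N)I$. The natural choice of one matrix per sensor thus separates nothing. The family (5) succeeds, as $\mu_3(P_i)=e^{\mathrm j\omega_i}/d$ already shows. Table 1 compares the sizes of families that work for every channel.

**Table 1.** Number of matrices used after whitening, for constant-modulus sources

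| $d$ | 2 | 3 | 5 | 9 | 17 | 33 |
|---|---|---|---|---|---|---|
| Minimum under A3 | 3 | 7 | 15 | 31 | 63 | 127 |
| The matrices $Q_v(N_l)$ | 4 | 8 | 16 | 32 | 64 | 128 |
| All cumulant matrices | 4 | 9 | 25 | 81 | 289 | 1089 |

## 7. Conclusions and plans for future work

After whitening, a fixed family of about $4d$ robust matrices separates every identifiable complex mixture, and no substantially smaller continuous family does. The exact minimum is the embedding dimension of $\mathbb{CP}^{d-1}$, except possibly for $d=4,6,8$. In those dimensions (1) does not place the problem in the range of Haefliger's theorem, and we obtain only the bounds of Theorems 4 and 5(i).

The exact count for real data is left open. The proof of Lemma 3 below uses a manifold of Euler characteristic one, whose real analogue has Euler characteristic zero for $d\ge4$. The efficiency and finite-sample behaviour of the estimator also remain to be studied.

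## Appendix. Proofs

**Proof of Lemma 1.** We have $M_l(v)=\sum_i\delta_{il}P_i$. Rotate $u_i,u_k$ by an angle $\theta$ in their plane, keeping the signatures. This changes the tuple $(M_l(v))_l$ by $\sqrt2\|\delta_i-\delta_k\||\sin\theta|$ in norm, which proves (i) and the sharpness claim.

For (ii), let $\Phi(V)$ and $\hat\Phi(V)$ be the square roots of (3) for the true and the perturbed matrices. Then

$$\Phi(\hat V)\le\hat\Phi(\hat V)+\eta\le\hat\Phi(U)+\eta\le2\eta.$$

Let $b$ be a column of $\hat V$ and put $p_i=|u_i^Hb|^2$, so that $\sum_ip_i=1$. This column contributes to $\Phi(\hat V)^2$ the amount

$$\sum_ip_i\|\delta_i\|^2-\Big\|\sum_ip_i\delta_i\Big\|^2=\frac12\sum_{i,k}p_ip_k\|\delta_i-\delta_k\|^2\ge\frac{\Delta^2}2\big(1-\max_ip_i\big).$$

Also $\min_{i,\theta}\|b-e^{\mathrm j\theta}u_i\|^2\le2(1-\max_ip_i)$. Summed over the columns, these squared distances are at most $16\eta^2/\Delta^2<1$. Two orthogonal columns matched to the same $u_i$ would contribute at least $1$. Hence the matching is a permutation. □

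**Proof of Theorem 1.** The weight $K$ is unitary invariant. Hence $Q_{Us}(N)=UQ_s(U^HNU)U^H$, $C_K(Us)=UC_K(s)U^H$ and $R_K(Us)=UR_K(s)U^T$, and we may take $U=I$.

Let $F$ be the law of $s$. For $t\in\mathbb C^d$ put $p(t)=Ee^{-\|s-t\|^2}$ and $F_t(ds)=e^{-\|s-t\|^2}F(ds)/p(t)$. From

$$\sum_a\|v_a-t\|^2=\sum_a\|v_a-\bar v\|^2+4\|t-\bar v\|^2$$

we get $K\propto\int\prod_ae^{-\|v_a-t\|^2}dt$. Thus $E_K$ is the expectation in the following experiment: draw $t$ with density proportional to $p(t)^4$, and then draw $v_1,\dots,v_4$ independently from $F_t$.

The function $p$ factorizes over the coordinates, so $t_1,\dots,t_d$ are independent. Each $F_t$ is a product law whose $i$th factor depends only on $t_i$ and the law of $s_i$. Let $c_i(t_i)$ be the variance of this factor and $\rho_i(t_i)$ its pseudo-variance, that is, the mean of the squared centered variable. Given $t$, the vectors $x$ and $y$ are independent, and

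$$E_K[xx^H\mid t]=E_K[yy^H\mid t]=\operatorname{diag}(c_i(t_i)),\qquad E_K[xx^T\mid t]=\operatorname{diag}(\rho_i(t_i)).$$

So $Q_s(N)$ is diagonal, with $k$th entry

$$\operatorname{cov}\Big(\sum_iN_{ii}c_i(t_i),\,c_k(t_k)\Big)=N_{kk}\operatorname{var}c_k(t_k).$$

The three formulas follow with $\gamma_i=\operatorname{var}c_i(t_i)\ge0$, $c_i=Ec_i(t_i)$ and $\rho_i=E\rho_i(t_i)$. These moments are finite because the kernels are bounded.

Suppose $\gamma_i=0$. The function $c_i(\cdot)$ is continuous and $t_i$ has a positive density, so $c_i(\cdot)$ is constant. Identify $\mathbb C$ with $\mathbb R^2$ and put

$$\ell(\tau)=\log E\exp(-|s_i|^2+2\langle\tau,s_i\rangle).$$

The Hessian of this smooth function is four times the real covariance matrix of the reweighted law. It is positive semidefinite with constant trace, so its entries are bounded. They are harmonic because the Laplacian of $\ell$ is constant. By Liouville's theorem they are constant, and $\ell$ is quadratic. The reweighted law at $\tau=0$ is therefore Gaussian. Multiplying it by $e^{|s|^2}$ shows that the law of $s_i$ has, on its affine support, a density that is the exponential of a quadratic. An integrable density of this form is Gaussian.

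Conversely, let $s_i$ be Gaussian with real covariance eigenvalues $\sigma_1,\sigma_2$. The reweighted laws are Gaussian with a common covariance matrix, whose eigenvalues are $g_a=\sigma_a/(1+2\sigma_a)$. Hence $\gamma_i=0$, $c_i=g_1+g_2$ and $|\rho_i|=|g_1-g_2|$. These values determine $\{\sigma_1,\sigma_2\}$. □

**Proof of Lemma 2.** Suppose $X\ne0$, and let $k$ be the least value of $a+b$ with $X_{ab}\ne0$. List the non-zero positions on this antidiagonal as $(a_1,b_1),\dots,(a_r,b_r)$, with $a_1<\dots<a_r$. For $p<q$ we have $a_p+b_q<k$. The submatrix $(X_{a_pb_q})$ is therefore triangular with non-zero diagonal, and $r\le2$.

By hermitian symmetry, the positions are either one diagonal position or one pair $(a,b),(b,a)$. In both cases $\mu_k(X)$ has exactly one non-zero term. Thus $\mu_k(X)\neq0$, a contradiction. □

**Proof of Theorem 2.** By Theorem 1, the matrices (5) satisfy Definition 1 and

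$$\delta_i=\big((\gamma_i\operatorname{tr}(N_lP_i))_l,\ c_i,\ |\rho_i|^2\big).$$

Let $i\neq k$. If the first $4d-4$ coordinates of $\delta_i$ and $\delta_k$ agree, Lemma 2 gives $\gamma_iP_i=\gamma_kP_k$. Then $\gamma_i=\gamma_k=0$, so both sources are Gaussian. If the last two coordinates also agree, the circularity coefficients are equal, contrary to A1. □

**Proof of Theorem 3.** Put $B_0=C_0(z)^{-1/2}$. The entries of (5) are rational functions of finitely many kernel means, with powers of $E[K]>0$ as denominators. Each kernel $\psi$ is $K$ times a polynomial in the vectors $v_a-\bar v$ and their conjugates.

The derivative of $B\mapsto\psi(Bz_1,\dots,Bz_4)$ in a direction $\dot B$ has the same form, with coefficients real-linear in $\dot BB^{-1}$. It is therefore bounded near $B_0$, uniformly in $z_1,\dots,z_4$. So replacing $\hat B$ by $B_0$ changes each average by $O_P(r_n)$.

Restoring the replaced observations affects a fraction $O(\varepsilon_n)$ of the bounded terms. The resulting average is within $O_P(n^{-1/2})$ of the kernel mean by Chebyshev's inequality, since its variance and bias are $O(1/n)$.

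Thus $\eta=O_P(n^{-1/2}+\varepsilon_n+r_n)$, and $\Delta>0$ by Theorem 2. Now apply Lemma 1(ii) to $\hat WAC_0(s)^{1/2}=\hat V^H\hat BB_0^{-1}U$. □

The remaining proofs use the following conventions. Cohomology has coefficients in $\mathbb Z/2$. Let $\tilde Z$ be a closed manifold with a free involution and quotient $Z$. Let $L$ be the associated real line bundle on $Z$, and put $w=w_1(L)$. A continuous map $\tilde Z\to\mathbb R^m$ is *odd* if the involution reverses its sign. Odd maps are the sections of $mL=L\oplus\dots\oplus L$, whose top Stiefel–Whitney class is $w^m$. Hence every odd map has a zero over any subcomplex on which $w^m\ne0$.

Let $\tilde{\mathcal B}$ be the manifold of ordered pairs $(P_1,P_2)$ of mutually orthogonal rank-one projections, with the involution that exchanges them. Its quotient $\mathcal B$ has dimension $4d-6$. The map to which we apply these notions is

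$$g(U)=\delta_1-\delta_2=\big(\operatorname{tr}[M_l(Us)(P_1-P_2)]\big)_{l=1}^m,\tag{A.1}$$

which satisfies $\Delta\le\|g\|$.

**Proof of Theorem 4.** In each case we find a homogeneous space $Z$ of $\mathrm U(d)$ such that $g$ is odd on $\tilde Z$ and $w^h\ne0$.

*Case (a).* Write $h+1=2k$, so that $k$ is a power of two and $2k\le d$. Let $J$ be the matrix of the permutation $(1\,2)(3\,4)\cdots(2k-1\ 2k)$. Take $\tilde Z=\mathrm U(d)$ with the involution $U\mapsto UJ$. Since $Js$ has the law of $s$, the map $g$ is odd.

The eigenvalue $-1$ of $J$ has multiplicity $k$. So $Z$ is homotopy equivalent to the unitary frame bundle of $k(L\otimes\mathbb C)\oplus\mathbb C^{d-k}$ over $\mathbb{RP}^\infty$. The total Chern class of this bundle is $(1+w^2)^k=1+w^{2k}$ modulo 2. In the Serre spectral sequence, the generators of $H^*(\mathrm U(d))$ transgress to the Chern classes (Borel, 1953). All differentials before page $2k$ therefore vanish. Later ones cannot reach degree $2k-1$ of the base. Hence $w^{2k-1}\ne0$ on $Z$.

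*Case (b).* By circularity, the law of $Us$ depends only on $(P_1,\dots,P_d)$. It is unchanged when $P_1$ and $P_2$ are exchanged. So $g$ is odd on the manifold $\tilde Z$ of these ordered tuples. The map $Z\to\mathcal B$ is the complete flag bundle of the complex vector bundle $\ker(P_1+P_2)$, and is injective in cohomology by the Leray–Hirsch theorem. It suffices to show that $w^h\ne0$ on $\mathcal B$. This computation is classical (cf. Feder, 1972), and we include it.

Let $\Gamma$ be the tautological bundle over the Grassmannian $\mathrm{Gr}_2(\mathbb C^d)$, and let $\beta$ be its first Chern class modulo 2. Sending $\{P_1,P_2\}$ to the real line through $P_1-P_2$ identifies $\mathcal B$ with the real projective bundle of the rank-three bundle of traceless hermitian operators on $\Gamma$. Its tautological line bundle is $L$.

If $\Gamma$ splits as $\Gamma_1\oplus\Gamma_2$, the rank-three bundle is $\mathbb R\oplus(\Gamma_1\otimes\overline{\Gamma}_2)$. By the splitting principle its total Stiefel–Whitney class is $1+\beta$. So $H^*(\mathcal B)$ is free over $H^*(\mathrm{Gr}_2(\mathbb C^d))$ on $1,w,w^2$, with $w^3=\beta w$. In particular $w^{2k+2}=\beta^kw^2$.

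Put $r=\lfloor\log_2(d-1)\rfloor$ and $q=2^r-1$. On $\mathrm{Gr}_2(\mathbb C^{q+2})\subset\mathrm{Gr}_2(\mathbb C^d)$ the class $\beta^{2q}$ evaluates to the degree of the Plücker embedding. This is the Catalan number $\binom{2q}{q}/(q+1)$, which is odd for $q=2^r-1$. Hence $w^{4q+2}=w^h\ne0$.

*Conclusion in both cases.* Since $w^m\ne0$, the map $g$ has a zero.

For the tail bound, give $Z$ an invariant Riemannian metric, and let $\Lambda\ge1$ be a Lipschitz constant of $\|g\|$ on $Z$. Let $\Sigma$ be the $m$-skeleton of a smooth triangulation. For every $U\in\mathrm U(d)$, the translate $U\Sigma$ is again the $m$-skeleton of a triangulation. So $H^m(Z)\to H^m(U\Sigma)$ is injective, and $g$ vanishes somewhere on $U\Sigma$.

Cover $\Sigma$ by at most $C(\Lambda/\epsilon)^m$ balls of radius $\epsilon/\Lambda$, with centers $o_a$. For every $U$ there is an $a$ with $\|g(Uo_a)\|\le\epsilon$. If $U$ is Haar distributed, each $Uo_a$ is uniform on $Z$. The union bound gives $1\le C(\Lambda/\epsilon)^m\Pr(\|g\|\le\epsilon)$. Integrating this tail bound gives $E[\Delta^{-m}]=\infty$. □

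The sharp bound needs more than cohomology. Let $\tilde{\mathcal X}$ be the manifold of tuples $(P_1,P_2,\{P_3,\dots,P_d\})$ of mutually orthogonal rank-one projections, where the last $d-2$ are *unordered*. The involution exchanges $P_1$ and $P_2$. The next lemma removes the dependence on the other projections.

**Lemma 3.** *Let $d\ge3$ and $m\ge2d-1$. If there is a nowhere zero odd map $\tilde{\mathcal X}\to\mathbb R^m$, then there is a nowhere zero odd map $\tilde{\mathcal B}\to\mathbb R^m$.*

**Proof of Lemma 3.** The projection $\mathcal X\to\mathcal B$ is a fibre bundle associated with $\ker(P_1+P_2)$, with structure group $\mathrm U(d-2)$. Its fibre $Y$ consists of the unordered decompositions of $\mathbb C^{d-2}$ into orthogonal lines. The complete flag manifold has Euler characteristic $(d-2)!$ and covers $Y$ with $(d-2)!$ sheets. Hence $\chi(Y)=1$.

Write $S^\zeta$ for the one-point compactification of a real vector space $\zeta$, based at $\infty$, and $Y_+$ for $Y$ with a disjoint base point. We use the following result of Becker and Gottlieb (1975, Section 2). If a compact Lie group acts smoothly on a closed manifold $Y$, there are a non-zero orthogonal representation $\zeta$ and an equivariant based map

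$$\tau:S^\zeta\to Y_+\wedge S^\zeta$$

whose composite $\phi$ with the projection to $S^\zeta$ has degree $\chi(Y)$. By equivariance, this gives spaces $\zeta_b,Y_b$ and maps $\tau_b,\phi_b$ that vary continuously with $b\in\mathcal B$. Each $\phi_b$ has degree one.

Put $\xi=mL$ on $\mathcal B$. For $a\in S^{\xi_b}$ define the based map

$$\kappa_b(a):S^{\zeta_b}\to S^{\xi_b}\wedge S^{\zeta_b},\qquad e\mapsto a\wedge\phi_b(e).$$

Then $\kappa_b(\infty)$ is the constant map. Let $\Pi_b$ be the space of paths of based maps from $\kappa_b(0)$ to $\kappa_b(\infty)$, parametrized by $r\in[0,\infty]$. These spaces form a fibre bundle $\Pi\to\mathcal B$.

*The bundle $\Pi$ has a section.* The given odd map provides maps $g_b:Y_b\to\xi_b\setminus\{0\}$, continuous in $b$. For $r\in[0,\infty]$, regard $rg_b$ as a based map $(Y_b)_+\to S^{\xi_b}$. The path

$$r\mapsto(rg_b\wedge\mathrm{id})\circ\tau_b$$

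starts at $\kappa_b(0)$. It ends at the constant map, and it is continuous at $r=\infty$ because $g_b$ has no zero. It is therefore a point of $\Pi_b$ that depends continuously on $b$.

*Comparison with the sphere bundle.* Let $S(\xi)$ be the unit sphere bundle of $\xi$. Define $\iota:S(\xi)\to\Pi$ over $\mathcal B$ by $\iota(a)=(r\mapsto\kappa_b(ra))$. On each fibre, $\iota$ is a composite of two maps.

The first sends a unit vector to its ray from $0$ to $\infty$ in $S^{\xi_b}$. Up to homotopy equivalence, this is the suspension map $S^{m-1}\to\Omega S^m$. It is $(2m-3)$-connected by Freudenthal's theorem.

The second is the map of path spaces induced by $\kappa_b$. Since $\phi_b$ is homotopic to the identity, $\kappa_b$ is homotopic to the iterated suspension $S^m\to\Omega^\nu S^{m+\nu}$, where $\nu=\dim\zeta$. That map is $(2m-1)$-connected, so the map of path spaces is $(2m-2)$-connected.

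Hence $\iota$ is $(2m-3)$-connected on fibres, and therefore on total spaces. Now $\dim\mathcal B=4d-6\le2m-3$. By Whitehead's theorem, the section of $\Pi$ is homotopic to $\iota\circ\sigma$ for some map $\sigma:\mathcal B\to S(\xi)$. The projection of $\sigma$ to $\mathcal B$ is homotopic to the identity. By homotopy lifting, $\sigma$ deforms to a section of $S(\xi)$. This section is the required odd map. □

**Proof of Theorem 5.** *(i)* Fix an embedding $f:\mathbb{CP}^{d-1}\to\mathbb R^{e_d}$. Let $\mathcal C$ be the closed set of commuting $(4d-2)$-tuples of hermitian matrices. Each $T\in\mathcal C$ can be written as $T_l=\sum_i\delta_{il}P_i$, with mutually orthogonal rank-one projections $P_i$. Put $\Delta(T)=\min_{i\ne k}\|\delta_i-\delta_k\|$ and

$$\Psi_a(T)=\Delta(T)\sum_if_a(P_i)P_i,\qquad a=1,\dots,e_d.$$

The tuple $T$ determines the multiset $\{\delta_i\}$, and it determines the set $\{P_i\}$ when $\Delta(T)>0$. So $\Psi$ is well defined. If $T^{(n)}\to T$, every subsequence has a further subsequence along which the $P_i$ and $\delta_i$ converge to a representation of $T$. So $\Psi$ is continuous on $\mathcal C$. By Tietze's theorem it extends to a continuous hermitian-valued map on all hermitian tuples.

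Compose this extension with the family (5). The result is a family of $e_d$ generalized covariance matrices with signatures $\Delta f(P_i)$, where $\Delta$ is the gap of (5). Under A1 we have $\Delta>0$, and $f$ is injective. The signatures are therefore distinct.

*(ii)* For $d=2,3$, the value $h$ in Theorem 4(b) is $4d-6\ge e_d-1$, and the claim follows.

Let $d=5$, $d=7$ or $d\ge9$, and suppose that $\Delta>0$ for all $U$. Adding zero matrices, we may assume $m=e_d-1$. For these $d$ we have $2d\ge4\alpha(d-1)+5$. This is checked directly for $d=5,7,9$, and follows from $\alpha(d-1)\le\log_2d$ for $d\ge10$. Hence (1) gives

$$2m\ \ge\ 8d-8-4\alpha(d-1)\ \ge\ 3(2d-1).\tag{A.2}$$

The sources are circular and identically distributed, so the law of $Us$ depends only on the unordered set $\{P_1,\dots,P_d\}$. Thus (A.1) defines a nowhere zero odd map on $\tilde{\mathcal X}$. By (A.2), Lemma 3 applies and gives a nowhere zero odd map $g':\tilde{\mathcal B}\to\mathbb R^m$.

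For distinct $P,P'\in\mathbb{CP}^{d-1}$, the matrix $P-P'$ is non-zero and traceless, with rank at most two. It has one simple positive and one simple negative eigenvalue. Their eigenprojections $P_+,P_-$ depend continuously on $(P,P')$, and are exchanged when $P$ and $P'$ are. So

$$(P,P')\mapsto\frac{g'(P_+,P_-)}{\|g'(P_+,P_-)\|}$$

is an odd map from the pairs of distinct points of $\mathbb{CP}^{d-1}$ to $S^{m-1}$.

Haefliger's theorem (1962, Théorème 1′; see also González and Landweber, 2009, Theorem 3.1) states that a closed smooth $k$-manifold admitting such a map embeds smoothly in $\mathbb R^m$, provided $2m\ge3(k+1)$. For $k=2d-2$ this condition is (A.2). So $\mathbb{CP}^{d-1}$ embeds in $\mathbb R^{e_d-1}$, contradicting the definition of $e_d$.

Finally, sources that are uniform on the unit circle satisfy A1, and generalized covariance matrices satisfy A3. The statements about $m_d$ follow from (i), (ii) and Theorem 4(b). □

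## References

Afsari, B., 2008. Sensitivity analysis for the problem of matrix joint diagonalization. SIAM J. Matrix Anal. Appl. 30, 1148–1171.

Anderson, J., Goyal, N., Nandi, A., Rademacher, L., 2015. Heavy-tailed independent component analysis. In: Proc. FOCS. arXiv:1509.00727.

Atiyah, M.F., Hirzebruch, F., 1959. Quelques théorèmes de non-plongement pour les variétés différentiables. Bull. Soc. Math. France 87, 383–396.

Becker, J.C., Gottlieb, D.H., 1975. The transfer map and fiber bundles. Topology 14, 1–12.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., Moulines, E., 1997. A blind source separation technique using second-order statistics. IEEE Trans. Signal Process. 45, 434–444.

Borel, A., 1953. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. Ann. of Math. 57, 115–207.

Cardoso, J.-F., 1989. Source separation using higher order moments. In: Proc. ICASSP, 2109–2112.

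Cardoso, J.-F., Souloumiac, A., 1993. Blind beamforming for non-Gaussian signals. IEE Proc. F 140, 362–370.

Eriksson, J., Koivunen, V., 2006. Complex random vectors and ICA models: Identifiability, uniqueness, and separability. IEEE Trans. Inform. Theory 52, 1017–1029.

Feder, S., 1972. The reduced symmetric product of projective spaces and the generalized Whitney theorem. Illinois J. Math. 16, 323–329.

González, J., Landweber, P., 2009. Symmetric topological complexity of projective and lens spaces. Algebr. Geom. Topol. 9, 473–494.

Goyal, N., Vempala, S., Xiao, Y., 2014. Fourier PCA and robust tensor decomposition. In: Proc. STOC. arXiv:1306.5825.

Haefliger, A., 1962. Plongements différentiables dans le domaine stable. Comment. Math. Helv. 37, 155–176.

Heinosaari, T., Mazzarella, L., Wolf, M.M., 2013. Quantum tomography under prior information. Comm. Math. Phys. 318, 355–374.

James, I.M., 1959. Some embeddings of projective spaces. Proc. Cambridge Philos. Soc. 55, 294–298.

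Oja, H., Sirkiä, S., Eriksson, J., 2006. Scatter matrices and independent component analysis. Austrian J. Statist. 35, 175–189.

Ollila, E., Oja, H., Koivunen, V., 2008. Complex-valued ICA based on a pair of generalized covariance matrices. Comput. Statist. Data Anal. 52, 3789–3805.

Todros, K., Hero, A.O., 2013. Measure transformed independent component analysis. arXiv:1302.0730.

Yeredor, A., 2000. Blind source separation via the second characteristic function. Signal Process. 80, 897–902.
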